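# Distributed Asynchronous Constrained Optimization over Gaussian Links: A Reflected Diffusion Limit with Nearly Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the constant step size behavior of the Srivastava–Nedić algorithms for constrained consensus and distributed optimization. We assume isotropic Gaussian link noise and an i.i.d. random network on which noiseless consensus converges linearly. The local sets are compact and convex with a common interior point. The objectives are convex and Lipschitz, the subgradient errors are bounded, and the subgradient steps are at most of the order of the noise variance per update.

We prove that all agents follow one Langevin diffusion reflected in the intersection of their sets. Their steady state is close to an explicit Gibbs law, which is uniform for the consensus algorithm. Up to logarithms and a polynomial in the problem parameters, both errors are at most $\min\{N\delta,\sqrt\delta\}$. Here $\delta$ is the noise accumulated during one consensus time, and $N$ measures how often the boundaries of the local sets cross. A three-agent example shows that both terms are sharp up to logarithms.

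For a single agent, the result shows that the projected Euler scheme with additive isotropic noise and a Lipschitz convex potential has strong order $1/2$, up to logarithms, on every convex body. Earlier bounds for general convex bodies have order $1/4$.

## I. Introduction

Networks of sensors and computing devices often have to agree on a decision that satisfies a private constraint of every agent, or to minimize a sum of private costs under such constraints. Nedić, Ozdaglar and Parrilo [2] approached both tasks by alternating local averaging with local projections. Srivastava and Nedić [1] adapted this method to random asynchronous networks with noisy links.

With constant step sizes the iterates never settle. The analysis in [1] bounds the mean square disagreement and, for strongly convex costs, the mean square distance to the optimum. Later work on noisy links [3], [4] also gives second moment bounds. These do not identify the distribution of the iterates. For example, they do not say which feasible points the consensus algorithm favors, or how the answer depends on the protocol.

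In this paper we identify the distribution under the assumptions of Section II, which include Gaussian link noise. Let $h$ bound the noise variance and the subgradient step of one update. Let $\tau$ be the number of steps in which noiseless consensus halves its error, and put $\delta=\sqrt{h\tau}$. Up to logarithms and polynomial factors, we prove the following.

- For $O(1/h)$ steps, every agent stays within expected distance $\min\{N\delta,\sqrt\delta\}$ of a single reflected diffusion (Theorem 1).
- From any initial state, after about $1/h$ steps, the agents are within the same distance of a common sample from a Gibbs law on the intersection (Theorem 2).
- Both terms are attained in a small-noise family of three-agent networks in which two of the constraints are redundant (Theorem 3).

The crossing number $N$ equals one when the local sets coincide, whatever their shape. It is finite for polyhedral and semialgebraic sets. The bound $\sqrt\delta$ needs no condition on $N$.

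To our knowledge, the order $\delta$ is new even for one agent, where the algorithm is the projected Euler scheme. Pettersson [5] and Słomiński [6] proved strong order $1/4$ on general convex sets and $1/2$ on polyhedra, up to logarithms. The polyhedral result reflects the Lipschitz continuity of the reflection map [7], whereas Tanaka's estimate for general convex sets [8] is only of Hölder type. The same gap appears for projected Langevin sampling, between general convex bodies [9]–[11] and polyhedra [12]. Weak order close to $1/2$ is known for smooth domains [13], and order $1/2$ is exact on a half-line [14]. Corollary 1 closes the gap for additive isotropic noise and convex potentials.

Decentralized Langevin methods have been analyzed without constraints [15] and with a common constraint treated by smoothing [16]. Channel noise is used as a source of sampling randomness in [17]. Here the constraints are private, and the algorithm of [1] is left unchanged.

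Tanaka's argument charges an error for every unit of push from the boundary. Ours charges an error only when the *direction* of the push turns. We then show that, on any convex body, the normal direction along a reflected path has only polylogarithmic total variation at resolution $\delta$. This is suggested by the classical fact that Brownian motion leaves a Cauchy process as its trace on a hyperplane.

Several tools are borrowed. Averaging with weights defined by future communication comes from [18], [19]. Lemma 5 is in the spirit of the geometric method of [7], and Lemma 3 is a form of Hamilton's gradient estimate [20]. Adding local errors along a nonexpansive flow is standard in numerical analysis.

Section II gives the model and Section III the auxiliary results. Section IV treats distributed optimization. Section V treats constrained consensus and the lower bound, and Section VI concludes. One concentration lemma is proved in the Appendix.

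**Notation and Terminology.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,\rho)$ for a closed ball, $P_X$ for projection on $X$, and $\chi$ for an indicator. A *normal* of a convex set is a unit outer normal at a boundary point. For $\mathbf x=(x_1,\dots,x_m)$, let $\|\mathbf x\|_\infty=\max_i\|x_i\|$. For a convex function $\varphi$, let $\operatorname{osc}_\varphi(x,\rho)$ be the diameter of the set of all its subgradients at points of $\mathbb B(x,\rho)$. The letter $c$ denotes positive absolute constants.

## II. Network Model, Outline of Algorithms and Assumptions

### A. The algorithms

Agent $i\in\{1,\dots,m\}$ holds a set $X_i\subset\mathbb R^n$, a function $f_i$ and an initial point $x_{i,0}\in X_i$. Let $X=\bigcap_iX_i$. We study the recursion

$$
\begin{aligned}
v_{i,k}&=\sum_j[A_k]_{ij}x_{j,k-1}+s_{i,k}Z_{i,k},\\
x_{i,k}&=P_{X_i}\big[v_{i,k}-c_{i,k}\big(d_i(v_{i,k})+\epsilon_{i,k}\big)\big],
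\end{aligned}\tag{1}
$$

where $d_i$ is a Borel selection of $\partial f_i$. Constrained consensus is the case $c_{i,k}=0$.

The algorithms of [1] have link weights $a_{ij,k}$ and step sizes $\alpha_i,\gamma_i$. With independent $\mathcal N(0,\sigma_{ij}^2I)$ link noise, they take the form (1) with

$$
[A_k]_{ij}=\alpha_ia_{ij,k}\ \ (j\ne i),\qquad s_{i,k}^2=\alpha_i^2\sum_ja_{ij,k}^2\sigma_{ij}^2,\qquad c_{i,k}=\gamma_i\chi_{\{i\text{ updates}\}},
$$

and with the rows of $A_k$ summing to one. All our proofs also apply when the stochastic subgradient is evaluated before the noise $s_{i,k}Z_{i,k}$ is added.

### B. Assumptions and implications

**Assumption 1:** The sets $X_i$ are closed and convex. After a translation, $\mathbb B(0,r)\subset X_i\subset\mathbb B(0,R)$ with $0<r\le1\le R$. The functions $f_i$ are convex and $C$-Lipschitz on $\mathbb R^n$.

**Assumption 2:**

a) The *network variables* $(A_k,s_{\cdot,k},c_{\cdot,k})$ are i.i.d. in $k$. Each $A_k$ is stochastic, $s_{i,k}^2\le h$ and $0\le c_{i,k}\le h$, where $0<h\le1/3$.

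b) The $Z_{i,k}$ are standard Gaussian vectors.

c) The errors are $\epsilon_{i,k}=\epsilon_i(v_{i,k},\varsigma_{i,k})$ for samples $\varsigma_{i,k}$ that are identically distributed in $k$. For every $v$, $\epsilon_i(v,\varsigma_{i,k})$ has mean zero and norm at most $C$.

d) The network sequence, the individual $Z_{i,k}$ and the individual samples are mutually independent.

Let $D(\mathbf x)=\min_{z\in X}\max_i\|x_i-z\|$. The *noiseless iteration* is (1) with $s_{i,k}=c_{i,k}=0$. We denote its $k$-step map by $\Phi_k$. It is nonexpansive in $\|\cdot\|_\infty$ and fixes $(z,\dots,z)$ for $z\in X$.

**Assumption 3:** There is an integer $\tau\ge1$ such that $\mathbb E[D(\Phi_\tau\mathbf x)]\le D(\mathbf x)/2$ for all $\mathbf x\in\prod_iX_i$.

No projection acts on states in $\mathbb B(0,r)$. Applying Assumption 3 to such states shows that, almost surely, $A_l\cdots A_{k+1}$ converges as $l\to\infty$ to a matrix with identical rows $\pi_k'$. These probability vectors satisfy $\pi_k'A_k=\pi_{k-1}'$. Define

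$$
t_k=\sum_{l=1}^k\sum_i\pi_{i,l}^2s_{i,l}^2,\qquad \kappa=\frac{\mathbb E[t_1]}h,\qquad w_i=\frac{\mathbb E[\pi_{i,1}c_{i,1}]}{\mathbb E[t_1]},\qquad F=\sum_iw_if_i .
$$

We assume throughout that $\kappa>0$. Then $\sum_iw_i\le1/\kappa$, and $t_k\to\infty$ by the ergodic theorem.

Given the network variables, use independent Brownian bridges to construct a standard Brownian motion $B$ with

$$B(t_k)-B(t_{k-1})=\sum_i\pi_{i,k}s_{i,k}Z_{i,k}.$$

Its conditional law does not depend on the network variables, so it is independent of them. For $z\in X$, let $Y$ be the $X$-valued solution of

$$
Y(t)=z+B(t)-\int_0^t\sum_iw_id_i(Y(u))\,du-\int_0^t\nu(u)\,d\mathcal L(u).\tag{2}
$$

Here $\mathcal L$ is continuous and increases only when $Y\in\partial X$, and $\nu(u)$ is a normal of $X$ at $Y(u)$. Let $\mu$ be the probability law on $X$ with density proportional to $e^{-2F}$.

Let $g_i(x)=\inf\{u>0:x\in uX_i\}$ be the gauge of $X_i$. It is convex and $1/r$-Lipschitz. The *crossing number* $N\in[1,\infty]$ is the least number such that, for all $i,j$, every line missing the origin splits into at most $N$ intervals on which $g_i/g_j$ is monotone.

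- If the sets coincide, then $N=1$.
- If each $X_i$ is one common convex body intersected with $q\ge1$ private half-spaces, then $N=O(q)$. Indeed, a line splits into $O(q)$ intervals on which each of the two gauges is affine or equals the common gauge, and a convex function divided by a positive affine one is quasiconvex.
- If the sets are semialgebraic, then $N<\infty$, by uniform finiteness in semialgebraic families.

For a horizon $T\ge1$, put

$$\delta=\sqrt{h\tau},\qquad \Lambda=(m+n+R+1/r+C+1/\kappa+T)\log(1/h).$$

We write $a\lesssim b$ if $a\le\Lambda^cb$ for an absolute constant $c$. When no horizon is specified, $T=1$.

### C. Gossip and broadcast protocols

**Lemma 1:** Let Assumptions 1 and 2 hold. Suppose that $[A_k]_{ii}\ge1/2$ and that $\bar A=\mathbb E[A_k]$ is irreducible, with stationary vector $\bar\pi$. Let $\lambda>0$ satisfy

$$\sum_{i,j}\bar\pi_i\bar A_{ij}\|x_i-x_j\|^2\ge\lambda\max_{i,j}\|x_i-x_j\|^2\quad\text{for all }\mathbf x.$$

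Then Assumption 3 holds with $\tau=\lceil8R^2r^{-2}\lambda^{-1}\log(4/\min_i\bar\pi_i)\rceil$.

*Proof:* Let $d=\max_{i,j}\|x_i-x_j\|$. As in [1, Lemma 7], the point $x_1/(1+d/r)$ lies in $X$, so $D(\mathbf x)\le2Rd/r$. Put $Q(\mathbf x)=\min_{z\in X}\sum_i\bar\pi_i\|x_i-z\|^2$, so that $(\min_i\bar\pi_i)D^2\le Q\le D^2$. The variance identity and the bound on the diagonal give

$$\Big\|\sum_j[A_1]_{ij}x_j-z\Big\|^2\le\sum_j[A_1]_{ij}\Big(\|x_j-z\|^2-\tfrac12\|x_i-x_j\|^2\Big).$$

Hence $\mathbb E[Q(\Phi_1\mathbf x)]\le Q(\mathbf x)-\lambda d^2/2\le(1-\lambda r^2/(8R^2))Q(\mathbf x)$. Iterate this inequality. ∎

The lemma covers the gossip and broadcast protocols of [1], as well as unbalanced directed networks. On a fixed network, take the $\alpha_i$ proportional to a small $\alpha$, the $\sigma_{ij}$ proportional to $\sigma$, and $\gamma_i=O(\alpha^2\sigma^2)$. Then $\tau=O(1/\alpha)$ and $h\asymp\alpha^2\sigma^2$, so

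$$\delta=O(\sigma\sqrt\alpha).$$

Moreover $\kappa$ stays bounded below, because $\mathbb E[\pi_k]=\bar\pi$ and $\pi_k$ is independent of the network variables at step $k$.

For uniform gossip on a regular graph with common $\alpha,\gamma,\sigma$, we have $\pi_{i,k}=1/m$. The density of $\mu$ is then proportional to $\exp\big(-8\gamma\sum_if_i/(\alpha^2\sigma^2)\big)$ on $X$.

## III. Preliminary Results

We first record known properties of the diffusion.

**Lemma 2:** Equation (2) has a pathwise unique strong solution. Its Markov semigroup $\mathcal P_t$ is symmetric in $L^2(\mu)$. For $x,y\in X$, $p>1$ and bounded Borel $\phi\ge0$,

$$
(\mathcal P_t\phi(x))^p\le\mathcal P_t(\phi^p)(y)\exp\Big(\frac{p\|x-y\|^2}{2(p-1)t}\Big).\tag{3}
$$

The laws at time $t$ from $x$ and from $y$ differ by at most $\|x-y\|/(2\sqrt t)$ in total variation.

For existence and uniqueness, see [8], [10]. For smooth convex potentials on $\mathbb R^n$, symmetry is classical, (3) is Wang's Harnack inequality [21], and the last bound follows from reflection coupling, as in [9]. These three statements pass to the limit under Moreau–Yosida approximation of the constrained potential, along which the diffusions converge in law [22].

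**Lemma 3:** For every $z\in X$ and $t\ge h$, the Lebesgue density of $Y(t)$ is bounded by a positive function $q$ on $X$ such that $\int_Xq=2$ and $\log q$ is $\ell$-Lipschitz, where $\ell\lesssim1+t^{-1/2}$.

*Proof:* Let $s=t/3$. Shrinking $X$ toward a point $x\in X$ shows that

$$\mu(\mathbb B(x,\sqrt s))\ge e^{-4RC/\kappa}\min\{1,\sqrt s/(2R)\}^n.$$

Take $p=2$ in (3) and integrate over $y\in\mathbb B(x,\sqrt s)$ against $\mu$. This gives $(\mathcal P_s\phi(x))^2\le M\int\phi^2d\mu$, with $M$ independent of $x$ and $\log(1+M)\lesssim1$.

Thus $Y(s)$ has a $\mu$-density $p_s$ with $\int p_s^2d\mu\le M$. By symmetry, the densities at times $2s$ and $t$ are $p_{2s}=\mathcal P_sp_s\le M$ and $p_t=\mathcal P_sp_{2s}$.

Put $\phi=(1+p_{2s})/(1+M)$ and $\psi=-\log\mathcal P_s\phi$, so that $0\le\psi\le\log(1+M)$. Since $\phi^p\le\phi$, (3) yields

$$\psi(y)\le p\,\psi(x)+\frac p{p-1}\frac{\|x-y\|^2}{2s}.$$

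Optimizing in $p$ gives $\sqrt{\psi(y)}\le\sqrt{\psi(x)}+\|x-y\|/\sqrt{2s}$. Therefore $\log(1+p_t)$ is Lipschitz with constant $\sqrt{2\log(1+M)/s}$. Take $q=(1+p_t)\,d\mu/dx$. ∎

Let $\mathcal U(x,\rho)$ be the set of all normals of all the sets $X_i$ at points of $\mathbb B(x,\rho)$. Let $\omega(x,\rho)$ be its diameter, with $\omega=0$ if the set is empty.

For bounded $N$, the next lemma bounds the mean of $\omega$ by a multiple of $\rho^2$. One factor $\rho$ is the chance of being near the boundary. The other holds because the gradient of a convex function has bounded variation.

**Lemma 4:** For every $z\in X$, $t\ge h$ and $\rho>0$,

$$\mathbb E[\operatorname{osc}_{f_i}(Y(t),\rho)]\lesssim(1+t^{-1/2})\,\rho,\tag{4}$$

$$\mathbb E[\omega(Y(t),\rho)]\lesssim(1+t^{-1})\,\rho^2\min\{N,\rho^{-1/2}\}.\tag{5}$$

*Proof:* Take $q$ from Lemma 3, extended by zero, and let $g=\max_ig_i$ be the gauge of $X$.

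*Step 1: boundary layers.* Let $\phi\ge0$ be bounded and nonincreasing along rays from the origin. For $0<a<1$, scaling gives

$$\int_{\{g\le1-a\}}\phi q\ge(1-a)^ne^{-\ell Ra}\int\phi q.$$

Hence, for all $a>0$,

$$\int_{\{g\ge1-a\}}\phi q\le(n+\ell R)\,a\int\phi q.\tag{6}$$

If $x\in X$ and $x+u\notin X$, then $g(x)\ge1-\|u\|/r$. If both points are in $X$, then $|q(x+u)-q(x)|\le\ell\|u\|(q(x)+q(x+u))$. Using (6) with $\phi=1$, we obtain

$$\int|q(x+u)-q(x)|\,dx\le\Gamma\|u\|,\qquad\Gamma=4\ell+4(n+\ell R)/r.\tag{7}$$

*Step 2: one convex function.* Let $\varphi$ be convex and $G$-Lipschitz. Take $d_0\in\partial\varphi(x)$ and $d\in\partial\varphi(y)$ with $\|y-x\|\le\rho$. For every $x'$,

$$\varphi(x')-\varphi(x)-\langle d_0,x'-x\rangle\ge\langle d-d_0,x'-y\rangle_+.$$

Put $x'=x+\rho Z$ with $Z$ standard Gaussian. A scalar standard Gaussian $Z_1$ has $\mathbb E[(Z_1-1)_+]>1/13$, so

$$\operatorname{osc}_\varphi(x,\rho)\le\frac{26}\rho\,\mathbb E[\varphi(x+\rho Z)-\varphi(x)].$$

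By a change of variables and (7),

$$
\begin{aligned}
&\int[\varphi(x+u)+\varphi(x-u)-2\varphi(x)]q(x)\,dx\\
&\qquad=\int[\varphi(x+u)-\varphi(x)][q(x)-q(x+u)]\,dx\le G\Gamma\|u\|^2 .
\end{aligned}
$$

It follows that

$$\int\operatorname{osc}_\varphi(x,\rho)\,q(x)\,dx\le13\,nG\Gamma\rho,\tag{8}$$

which proves (4).

*Step 3: two sets.* Define $\phi_{ij}=\|\nabla g_i-\nabla g_j\|\,\chi_{\{|g_i/g_j-1|\le a\}}$. This function is defined almost everywhere and is constant along rays. Consider a chord of $X$ that is parallel to a coordinate axis and misses the origin. Let $I$ be the part of it where $|g_i/g_j-1|\le a$, and let primes denote derivatives along it.

The identity $g_i'-g_j'=g_j(g_i/g_j)'+(g_i/g_j-1)g_j'$ gives

$$\int_I|g_i'-g_j'|\le2aN+2Ra/r.$$

There is also a bound without $N$. The function $H=g_i-g_j$ satisfies $|H|\le a$ on $I$. Its derivative is bounded by $2/r$ and has variation at most $4/r$. If $H_a$ is $H$ truncated to $[-a,a]$, integration by parts gives $\int_I(H')^2\le\int H'\,dH_a\le8a/r$. By Cauchy–Schwarz, $\int_I|H'|\le4\sqrt{Ra/r}$.

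On a nondegenerate chord with direction $e$, the supremum of $q$ is at most $\liminf_{u\downarrow0}u^{-1}\int|q(x+ue)-q(x)|$, where the integral is over the whole line. By (7) and Fatou's lemma, these suprema have integral at most $\Gamma$ over $e^\perp$. Summing over the coordinate directions,

$$\int\phi_{ij}\,q\lesssim\Gamma\min\{Na,\sqrt a\}.\tag{9}$$

*Step 4: normals.* Since $\omega\le2$, we may assume $\rho\le r/2$. The normals of $X_i$ are the normalized subgradients of $g_i$ on $\partial X_i$, and these subgradients have norm at least $1/R$. If $x\in X$ and $X_i$ contributes to $\mathcal U(x,\rho)$, then $1-\rho/r\le g_i(x)\le1$. With $a=2\rho/r$, we therefore have, almost everywhere in $X$,

$$\omega(x,\rho)\le2R\,\chi_{\{g(x)\ge1-\rho/r\}}\Big(2\sum_i\operatorname{osc}_{g_i}(x,\rho)+\sum_{i,j}\phi_{ij}(x)\Big).$$

The subdifferential of a gauge is constant along rays, so the expression in parentheses is nonincreasing along rays. Now (6), (8) and (9) give (5). ∎

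The last lemma says that pushes cannot build up a large error unless their direction changes.

**Lemma 5:** Let $\Xi_0=0$ and $\Xi_{b+1}=\Xi_b+\lambda_bu_b+\vartheta_b$. Suppose that $\|u_b\|=1$, $|\lambda_b|\le\beta$ and $\lambda_b\langle u_b,\Xi_b\rangle\le4\beta|\lambda_b|$. Then

$$\|\Xi_b\|\le5\beta+5\beta\sum_{0<a<b}\|u_a-u_{a-1}\|+\sum_{a<b}\|\vartheta_a\|.$$

*Proof:* Let $V(\Xi,u)$ be the distance from $\Xi$ to the segment $[-5\beta u,5\beta u]$. It is $1$-Lipschitz in $\Xi$ and $5\beta$-Lipschitz in $u$.

Adding $\lambda_bu_b$ leaves the component of $\Xi_b$ orthogonal to $u_b$ unchanged. If $\lambda_b>0$, the component along $u_b$ increases and remains at most $5\beta$. The case $\lambda_b<0$ is symmetric. Thus $V(\Xi_b+\lambda_bu_b,u_b)\le V(\Xi_b,u_b)$. Sum the remaining changes of $V$, and use $\|\Xi\|\le V(\Xi,u)+5\beta$. ∎

## IV. Distributed Optimization

### A. Preliminary results

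Consider two solutions of (1) with the same realized network variables, noises and errors $\epsilon_{i,k}$. By monotonicity of $\partial f_i$, one step increases their squared $\|\cdot\|_\infty$ distance by at most $4C^2h^2$. Consequently,

$$\|\mathbf x_k-\tilde{\mathbf x}_k\|_\infty\le\|\mathbf x_l-\tilde{\mathbf x}_l\|_\infty+2C\sqrt{Th}\qquad(l\le k\le T/h).\tag{10}$$

Divide time into blocks of length $L$, where block $b$ consists of the steps $bL<k\le(b+1)L$. Put $J=\lceil T/(hL)\rceil$ and $Y_b=Y(t_{bL})$.

The *restart* $\mathbf x^a$ is the solution of (1) in which every agent is placed at $Y_a$ at time $aL$. It uses the realized network variables, noises and errors of the original run. Define

$$y^a_k=\sum_i\pi_{i,k}x^a_{i,k},\qquad\Delta^a_b=y^a_{bL}-Y_b.$$

**Lemma 6:** Let Assumptions 1–3 hold, and let $\delta\le\Lambda^{-c_0}$ for a sufficiently large absolute constant $c_0$. There are deterministic $L,\beta,b_0$ with

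$$\tau\le L\lesssim\tau,\qquad\delta+2C\sqrt{Th}\le\beta\lesssim\delta,\qquad b_0\lesssim1,$$

such that $\mathbb E[D(\mathbf x_k)]\lesssim\delta$ for $k\ge L$. Moreover, outside an event of probability $\lesssim h$, the following hold for all $0\le a\le b\le J$.

a) If $b\ge b_0$, then $t_{bL}\ge\kappa hLb/2\ge h$.

b) $\|Y(t)-Y_a\|\le\beta\sqrt{b+1-a}$ for $t_{aL}\le t\le t_{(b+1)L}$.

c) One ball of diameter $\beta$, centered in $X$, contains $x^a_{i,k}$ for all $i$ and $bL\le k\le(b+1)L$.

d) We have

$$\Delta^a_{b+1}-\Delta^a_b=p_b-p^a_b+(e_{b+1}-e_b)+\zeta^a_b,\tag{11}$$

with $\|e_b\|,\|e_{b+1}\|\le\beta$. The vectors $p_b$ and $p_b^a$ are nonnegative combinations, each with total coefficient at most $\beta$, of normals of the sets $X_i$. These normals are taken at points visited during block $b$ by $Y$ and by $\mathbf x^a$, respectively. If $\|\Delta_b^a\|\le10\beta$, then

$$\|\zeta_b^a\|\lesssim\delta^2\sum_i\operatorname{osc}_{f_i}(Y_b,11\beta).$$

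The proof is in the Appendix.

### B. Pathwise error bound

**Theorem 1:** Let Assumptions 1–3 hold with $\kappa>0$. For every $T\ge1$, every deterministic initial state and every $z\in X$, the iterates (1) and the diffusion (2) satisfy

$$\mathbb E\Big[\max_{k\le T/h}\max_i\|x_{i,k}-Y(t_k)\|\Big]\le\max_i\|x_{i,0}-z\|+\Lambda^c\min\{N\delta,\sqrt\delta\},$$

where $c$ is an absolute constant.

*Proof:* The error never exceeds $2R$. We may therefore assume $\delta\le\Lambda^{-c_0}$ and work on the event of Lemma 6.

*Step 1: reduction to counting restarts.* Put $a_0=0$. Let $a_{l+1}$ be the first $b\in(a_l,J]$ with $\|\Delta^{a_l}_b\|>10\beta$, if there is one. Let $Q$ be the number of completed windows $[a_l,a_{l+1})$.

By b) and c), $\Delta_b^a$ changes by at most $2\beta$ in one block. So at time $a_{l+1}L$, the restarts $\mathbf x^{a_l}$ and $\mathbf x^{a_{l+1}}$ are within $13\beta$ of each other. By (10), they then stay within $14\beta$. During its own window, each restart is within $12\beta$ of $Y(t_k)$. Comparing also $\mathbf x$ with $\mathbf x^0$ by (10), we get

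$$\max_{k\le T/h}\max_i\|x_{i,k}-Y(t_k)\|\le\max_i\|x_{i,0}-z\|+14\beta(Q+1).\tag{12}$$

*Step 2: each restart requires turning.* Consider a completed window starting at $a$, and put $\Xi_b=\Delta_b^a-(e_b-e_a)$. Call block $b$ *active* if $\mathcal U_b=\mathcal U(Y_b,11\beta)$ is nonempty. Within the window, all normals occurring in $p_b$ and $p_b^a$ belong to $\mathcal U_b$.

Let $\lambda_b$ be the total coefficient of $p_b$ minus that of $p^a_b$, so that $|\lambda_b|\le\beta$. For an active block, choose $u_b$ as follows.

- If $\lambda_b>0$, take a normal occurring in $p_b$, say at $Y(t)$. The center $z_b$ of the ball in c) belongs to every $X_i$, so $\langle u_b,z_b-Y(t)\rangle\le0$. Hence $\langle u_b,\Delta^a_b\rangle\le2\beta$ and $\langle u_b,\Xi_b\rangle\le4\beta$.
- If $\lambda_b<0$, take a normal occurring in $p^a_b$, say at $x^a_{i,k}$. Since $\langle u_b,Y_b-x^a_{i,k}\rangle\le0$, we have $\langle u_b,\Delta^a_b\rangle\ge-\beta$ and $\langle u_b,\Xi_b\rangle\ge-3\beta$.
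- If $\lambda_b=0$, take any element of $\mathcal U_b$.

In an inactive block $\lambda_b=0$, and we keep the preceding $u_b$. Before the first active block of the window, we use that block's vector. If there is no active block, we use a fixed unit vector.

Equation (11) now has the form required by Lemma 5, with

$$\|\vartheta_b\|\le2\beta\,\omega(Y_b,11\beta)+\|\zeta^a_b\|.$$

At the end of the window $\|\Xi_b\|>8\beta$. Thus, within each completed window,

$$5\sum\|u_b-u_{b-1}\|+\beta^{-1}\sum\|\vartheta_b\|>3.\tag{13}$$

*Step 3: the total turning.* Let $b<b'$ be consecutive active blocks of one window, with $2^j\le b'-b<2^{j+1}$. Choose $l$ with $l2^j\le b<(l+1)2^j$. By b), both $Y_b$ and $Y_{b'}$ are within $\beta\sqrt{3\cdot2^j}$ of $Y_{l2^j}$. Therefore

$$\|u_{b'}-u_b\|\le\omega(Y_{l2^j},\rho_j),\qquad\rho_j=13\cdot2^{j/2}\beta.$$

The intervals $[b,b')$ are disjoint, so each pair $(j,l)$ is used at most once. Summing (13) over the windows gives

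$$Q\lesssim S+\delta S',\tag{14}$$

where

$$S=\sum_{0\le j\le\log_2J}\ \sum_{0\le l\le J/2^j}\omega(Y_{l2^j},\rho_j),\qquad S'=\sum_{b\le J}\sum_i\operatorname{osc}_{f_i}(Y_b,11\beta).$$

*Step 4: expectations.* The sums $S$ and $S'$ involve only $Y$ and the clock. Condition on network variables for which a) holds. This fixes the times $t_{bL}$ and does not change the law of $Y$.

For $b\ge b_0$ we have $1/t_{bL}\lesssim1/(b\delta^2)$. By (5), for $l2^j\ge b_0$,

$$\mathbb E[\omega(Y_{l2^j},\rho_j)]\lesssim\big(2^j\delta^2+1/l\big)\min\{N,\delta^{-1/2}\}.$$

The other terms of $S$ contribute $\lesssim1$. Since $J\lesssim\delta^{-2}$ and $\log J\lesssim1$, we obtain $\mathbb E[S]\lesssim\min\{N,\delta^{-1/2}\}$. Similarly, (4) gives

$$\mathbb E[S']\lesssim1+\sum_{1\le b\le J}(\delta+b^{-1/2})\lesssim\delta^{-1}.$$

Inserting these bounds in (14) and (12) proves the theorem. ∎

### C. Constant step size steady state

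**Theorem 2:** Let Assumptions 1–3 hold with $\kappa>0$. There is an absolute constant $c$ with the following property. For every initial state and every $k\ge\Lambda^c/h$, the state $\mathbf x_k$ can be coupled with a random vector $Y^*$ of law $\mu$ so that

$$\mathbb E\big[\max_i\|x_{i,k}-Y^*\|\big]\le\Lambda^c\min\{N\delta,\sqrt\delta\}.$$

*Proof:* Take $T=32R^2\kappa^{-1}\log_2(1/h)$ and $K=\lfloor T/h\rfloor$. This horizon changes $\Lambda$ by at most a fixed power. As before, we may assume that $\delta$ is smaller than any given fixed power of $1/\Lambda$. In particular, $L\le1/h$.

For $k\ge K+L$, Lemma 6 gives $\mathbb E[D(\mathbf x_{k-K})]\lesssim\delta$. Condition on $\mathbf x_{k-K}$, and apply Theorem 1 to the following $K$ steps with a point $z$ attaining $D(\mathbf x_{k-K})$. This couples $\mathbf x_k$ to $Y(t_K)$ with the stated error.

By Lemma 2, the kernel $\mathcal P_{4R^2}$ contracts total variation by a factor $1/2$. By Lemma 6a), $t_K\ge\kappa T/4$ outside an event of probability $\lesssim h$. As $t_K$ is independent of $Y$, the law of $Y(t_K)$ is within $\lesssim h$ of $\mu$ in total variation. A maximal coupling completes the proof. ∎

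Thus the network affects the limiting law only through the weights $w_i$. The separate sets $X_i$ affect it only through their intersection.

**Corollary 1:** Let $X$ be any convex body with $\mathbb B(0,r)\subset X\subset\mathbb B(0,R)$, and let $f$ be convex and Lipschitz, with subgradient selection $d$. From any $x_0\in X$, and with $h\le1/3$, define

$$x_k=P_X\big[x_{k-1}-h\,d(x_{k-1})+B(kh)-B((k-1)h)\big].$$

If $Y$ solves (2) with potential $f$ and $z=x_0$, then

$$\mathbb E\Big[\max_{k\le T/h}\|x_k-Y(kh)\|\Big]\lesssim\sqrt h.$$

For $k\ge\Lambda^c/h$, the law of $x_k$ is within $\lesssim\sqrt h$, in $1$-Wasserstein distance, of the law on $X$ with density proportional to $e^{-2f}$.

*Proof:* Apply Theorems 1 and 2 with $m=\tau=\kappa=N=1$ and $t_k=kh$. ∎

Projected Langevin sampling therefore reaches $1$-Wasserstein accuracy $\varepsilon$ in $\varepsilon^{-2}$ steps, up to logarithms and a polynomial in the problem parameters. The bounds in [10], [11] give $\varepsilon^{-4}$. The improvement concerns the accuracy exponent of this scheme; we do not claim a better dependence on the dimension.

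## V. Constrained Consensus

### A. The uniform law

**Corollary 2:** Under the assumptions of Theorem 2, let $c_{i,k}=0$. Then Theorem 2 holds with $\mu$ uniform on $X$. If $\bar x$ is the centroid of $X$, then almost surely, for every $i$,

$$\limsup_{k\to\infty}\Big\|\frac1k\sum_{l=1}^kx_{i,l}-\bar x\Big\|\lesssim\min\{N\delta,\sqrt\delta\}.$$

*Proof:* Here $F=0$. Let $K=\lceil\Lambda^c/h\rceil$. By Theorem 2, $\mathbb E[x_{i,l+K}\mid\mathbf x_l]$ is always within the stated distance of $\bar x$. By the Markov property, the vectors $x_{i,l+K}-\mathbb E[x_{i,l+K}\mid\mathbf x_l]$ split into $K$ bounded martingale difference sequences. Their averages tend to zero almost surely. ∎

Theorem 2 of [1] bounds the disagreement among these time averages. Corollary 2 locates them, and the location depends neither on the protocol nor on differences between the agents' step sizes.

### B. Sharpness of the error bound

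We now show that the crossing number cannot be removed. In the example, the order of three projections drives a current along the boundary. This is related to the absence of a variational principle for cycles of three projections [23].

**Theorem 3:** Let $h$ be sufficiently small, let $\lambda=\log(1/h)$, and let $M$ be an even integer with $\lambda^5\le M\le h^{-1/4}\lambda^{-3}$. There is a constrained consensus instance satisfying Assumptions 1–3 with

$$m=3,\quad n=2,\quad r=1,\quad R=2,\quad\tau=57,\quad\kappa=1/9,\quad N\le5M,$$

in which $X$ is the unit disc and

$$\lim_{k\to\infty}\|\mathbb E[x_{3,k}]\|\ge cM\sqrt h/\lambda^2.$$

The uniform law on the disc has mean zero. Hence both terms of Theorem 2 are sharp up to logarithms.

*Proof:* Put $\eta=\sqrt h$. All implicit constants in this proof are absolute. We omit events of probability $O(\eta^{10})$, whose contributions are negligible.

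*Step 1: the instance.* Fix smooth $2\pi$-periodic functions $a_1,a_2$ that vanish near zero. Choose them so that, in one period, $(a_1,a_2)$ moves monotonically along the segments

$$(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0).$$

Let $X_3$ be the unit disc. For $j=1,2$, let $X_j$ have radial function $1+\eta a_j(M|\theta|)$, $|\theta|\le\pi$. These sets are convex because $\eta M^2\le\lambda^{-6}$. Each ratio of gauges is monotone on each of $4M$ arcs, so $N\le5M$.

At each step, a uniformly chosen agent copies its predecessor on the cycle $1\to2\to3\to1$ and projects. Only the link into agent 1 is noisy, with standard deviation $\eta$. Without noise, activating $3,1,2$ in that order gives consensus in $X$. Since $(26/27)^{19}<1/2$, we can take $\tau=57$. Each $\pi_k$ is a uniformly distributed coordinate vector, so $\kappa=1/9$.

Tracing the copies backward shows that the law of $x_{3,k}$ converges to the stationary law of

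$$v_k=y_{k-1}+\eta Z_k,\qquad y_k=P_{X_3}P_{X_2}P_{X_1}[v_k].$$

This chain is uniformly ergodic, because its transition density is bounded below inside the disc. We take it to be stationary, and write $\theta_k=\arg v_k$ and $H_k=(\|v_k\|-1)_+/\eta\le\|Z_k\|$. Note that $\|y_k\|=\min\{\|v_k\|,1\}$.

*Step 2: overshoots.* Stationarity of $\mathbb E\|y_k\|^2$ gives $\mathbb E[H]+\eta\,\mathbb E[H^2]/2=\eta$. As $H\le\lambda$ outside a negligible event, $\mathbb E[H]=\eta(1-o(1))$. From a point of the unit circle, the next overshoot has mean at least $1/3$. Thus $\mathbb P(H>0)\le3\eta$. Also $\mathbb E[\min\{H,1\}]\ge\eta/(2\lambda)$, so Cauchy–Schwarz gives

$$\mathbb E[\min\{H,1\}^2]\ge\eta/(12\lambda^2).\tag{15}$$

*Step 3: the angular shift.* Suppose a point at angle $\theta$ projects on a curve with radial function $\varrho$, at angle $\tilde\theta$. If the displacement has radial component $u$ in the polar frame at $\tilde\theta$, then

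$$\tan(\tilde\theta-\theta)=\frac{u\,\varrho'(\tilde\theta)}{\varrho(\tilde\theta)(\varrho(\tilde\theta)+u)}.$$

In our case $u\le\eta H$. So the total shift $\psi=\arg y-\arg v$ satisfies $|\psi|\le c\eta^2MH$.

For $H\le\lambda$, the phase $M\theta$ therefore changes by $O(\eta)$ during the projections. The first two projections have $u=\eta(H-a_1)_++O(\eta^2)$ and $u=\eta(\min\{H,a_1\}-a_2)_++O(\eta^2)$, and the third is radial. Hence

$$\psi=\operatorname{sgn}(\theta)\,\eta^2M\,\Psi(M|\theta|,H)+O(\eta^2)\chi_{\{H>0\}},\tag{16}$$

where

$$\Psi(\cdot,H)=(H-a_1)_+\,a_1'+(\min\{H,a_1\}-a_2)_+\,a_2'.$$

Over one period, the first term integrates to zero and the second to $\min\{H,1\}^2/2$.

*Step 4: equidistribution.* Let $K=\lceil\lambda^2/\eta^2\rceil$. Condition on $y_0$ and on the radii $\|v_1\|,\dots,\|v_K\|$, which we may take to be at most $2$. The radii form a Markov chain on their own. Hence the increments $\arg v_k-\arg y_{k-1}$ are conditionally independent.

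Their densities are proportional to $e^{b_k\cos\phi}$, with $b_k=\|y_{k-1}\|\|v_k\|/\eta^2\le2/\eta^2$. Such a density is $O(1/\eta)$, and its nonconstant Fourier coefficients have modulus at most $1-c\eta^2$. By Parseval's identity, the sum of the increments is within $O(\eta^{10})$ of uniform in total variation.

The angle $\theta_K$ is this sum plus $\arg y_0+\sum_{k<K}\psi_k$. Telescoping $\|y_k\|^2$ and using Gaussian concentration gives

$$2\eta\sum_{k\le K}H_k\le1+\sum_{k\le K}\big(2\eta\langle y_{k-1},Z_k\rangle+\eta^2\|Z_k\|^2\big)=O(\lambda^2).$$

Thus $\sum_k|\psi_k|=O(\eta M\lambda^2)$.

The function $G(\theta,H)=|\sin\theta|\,\Psi(M|\theta|,H)$ vanishes for $H=0$ and is $O(M\lambda)$-Lipschitz in $\theta$ for $H\le\lambda$. Replacing $\theta_K$ by an independent uniform angle therefore changes $\mathbb E[G]$ by $O(\eta^2M^2\lambda^3)=O(\eta\lambda^{-3})$.

For a uniform angle, averaging over successive periods gives the mean $\min\{H,1\}^2/(2\pi^2)+O(\lambda/M)\chi_{\{H>0\}}$. With (15), we conclude that

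$$\mathbb E[G(\theta,H)]\ge c\eta/\lambda^2.\tag{17}$$

*Step 5: the bias.* Let $U(x)=x^{(1)}(3-\|x\|^2)$, where $x^{(1)}$ is the first coordinate. This cubic has Laplacian $-8x^{(1)}$, so stationarity gives

$$4\eta^2\,\mathbb E[y^{(1)}]=\mathbb E[U(y_k)-U(v_k)].$$

On the unit circle $U=2\cos\theta$, and its radial derivative vanishes. By (16),

$$U(y_k)-U(v_k)=-2\eta^2M\,G(\theta_k,H_k)+O(\eta^2\lambda^2)\chi_{\{H_k>0\}}.$$

Now (17) yields $\mathbb E[y^{(1)}]\le-cM\eta/\lambda^2+O(\eta\lambda^2)$. Since $M\ge\lambda^5$, the result follows. ∎

The sets in this example depend on $h$, and the consensus steps equal one. It shows that Theorem 2 is sharp as a bound over its whole class of instances. We have not determined whether the term $\sqrt\delta$ is also attained when the noise level is fixed and the consensus steps tend to zero.

## VI. Conclusion

Under Assumptions 1–3, the constant step size algorithms of [1] simulate a reflected Langevin diffusion on the intersection of the private sets, although no agent knows that intersection. The worst-case steady state error is $\min\{N\delta,\sqrt\delta\}$, up to logarithms and polynomial factors. Corners of a common constraint set do not reduce the order of approximation, whereas frequent crossings between different sets can. Non-Gaussian and state-dependent link noise are not covered by our analysis.

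## Appendix

*Proof of Lemma 6:* Every union bound below involves $\lesssim h^{-4}$ events. We choose the powers of $\Lambda$ so that the total failure probability is $\lesssim h$.

*Step 1: the block length.* Assumption 3 gives $\mathbb E[D(\Phi_{j\tau}\mathbf x)]\le2^{1-j}R$. The set $\prod_iX_i$ has an $(rh/4)$-net with at most $(12R/(rh))^{mn}$ points, and $D\circ\Phi_k$ is $1$-Lipschitz. By Markov's inequality, there is a multiple $L\lesssim\tau$ of $\tau$ for which

$$\sup_{\mathbf x}D(\Phi_L\mathbf x)\le rh/2\tag{18}$$

with probability at least $1-h^3$. We require (18) for the noiseless map of each block $0,\dots,J+1$.

Applying (18) to states on a diameter of $\mathbb B(0,r)$ shows that any two rows of the block's matrix product differ by at most $h$ in $\ell_1$ norm. Since $\delta$ is small, we also have $hL\le1$.

*Step 2: fluctuations.* Condition on the network variables. Compare a restart, or the original run, with the noiseless iteration begun from the same state at the start of a block. Let $\mathbf u_k$ be the difference.

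Fix an agent $i$ and a step $k_1$ in the block. Let $\varpi_k'$ be row $i$ of $A_{k_1}\cdots A_{k+1}$, and put $U_k=\sum_j\varpi_{j,k}\|u_{j,k}\|^2$. Then $U_{k_1}=\|u_{i,k_1}\|^2$. With the required probability, all the $Z_{j,k}$ have norm $\lesssim1$. On that event, nonexpansiveness and Jensen's inequality give

$$U_k\le U_{k-1}+2\sum_j\varpi_{j,k}s_{j,k}\langle(A_k\mathbf u_{k-1})_j,Z_{j,k}\rangle+\Lambda^ch.$$

Given the past, the middle term is a centered Gaussian with variance at most $4hU_{k-1}$. Stop when $U$ first exceeds a level $u\ge2\Lambda^chL$. The exponential martingale inequality bounds the probability of stopping by $\exp(-u/(32hL))$. A union bound gives $\|\mathbf u_k\|_\infty\lesssim\delta$ for all blocks and restarts.

Together with (18), this gives $D\lesssim\delta$ at the end of every block. Since $D\le2R$, the Markov property yields $\mathbb E[D(\mathbf x_k)]\lesssim\delta$ for all $k\ge L$.

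A restart begins with $D=0$, and the noiseless iteration does not increase the largest distance to a point of $X$. This proves c). By enlarging $\beta$, we may assume that the same ball contains the points $v^a_{i,k}$ of the block.

For the diffusion, Itô's formula gives, for $t\ge t'$,

$$d\|Y(t)-Y(t')\|^2\le2\langle Y(t)-Y(t'),dB\rangle+(n+4RC/\kappa)\,dt.$$

Apply the same stopping argument on all intervals with endpoints in $h\mathbb Z$. We obtain

$$\|Y(t)-Y(t')\|+\|B(t)-B(t')\|\lesssim\sqrt{|t-t'|+h}\qquad(t,t'\le T+2).\tag{19}$$

The clock advances by at most $hL$ in a block, so b) follows.

*Step 3: the clock and the weights.* Put

$$\theta_b=t_{(b+1)L}-t_{bL},\qquad\Theta_{i,b}=\sum_{k\in\text{block }b}\pi_{i,k}c_{i,k}-w_i\theta_b.$$

These variables depend only on the network variables of blocks $b,b+1,\dots$. Their absolute values are $\lesssim hL$, and their means are $\kappa hL$ and $0$.

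Let $\tilde\theta_b$ and $\tilde\Theta_{i,b}$ be their conditional expectations given the network variables of blocks $b$ and $b+1$. When block $b+1$ satisfies (18), these two blocks determine each $\pi_k$ of block $b$ to within $h$ in $\ell_1$ norm. Hence the replacement changes each variable by $\lesssim h^2L$, and each partial sum by $\lesssim h$.

The variables $\tilde\theta_b$ are independent along even $b$, and also along odd $b$. Hoeffding's inequality gives $|t_{bL}-\kappa hLb|\lesssim hL\sqrt b$, which proves a).

Let $\tilde t_b=\sum_{a\le b-2}\tilde\theta_a$. This time is determined by the blocks before $b$, and $|\tilde t_b-t_{bL}|\lesssim hL$. By (19), we can arrange that $\|Y(\tilde t_b)-Y_b\|\le\beta$. Define $e_0=0$ and

$$e_{b+1}-e_b=-\sum_i\Theta_{i,b}\,d_i(Y(\tilde t_b))-\sum_{k\in\text{block }b}\sum_i\pi_{i,k}c_{i,k}\epsilon_{i,k}.$$

Given $B$, the vectors $\sum_i\tilde\Theta_{i,b}d_i(Y(\tilde t_b))$ are martingale differences along even $b$, and also along odd $b$. Given the network variables, the terms containing $\epsilon_{i,k}$ are martingale differences in $k$ of norm at most $Ch$. Azuma's inequality, applied to each coordinate, gives

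$$\max_{b\le J+1}\|e_b\|\lesssim hL\sqrt{J+1}\lesssim\delta.$$

*Step 4: the decomposition.* Since $\pi_k'A_k=\pi_{k-1}'$,

$$y^a_k-y^a_{k-1}=B(t_k)-B(t_{k-1})-\sum_i\pi_{i,k}\big[c_{i,k}(d_i(v^a_{i,k})+\epsilon_{i,k})+\nu^a_{i,k}\big].$$

Here the projection residual $\nu^a_{i,k}$ belongs to the normal cone of $X_i$ at $x^a_{i,k}$. Let $p_b^a$ be the sum of the vectors $\pi_{i,k}\nu^a_{i,k}$ over the block, and let $p_b$ be the increment of the reflection term in (2). Subtracting (2) gives (11), with

$$
\begin{aligned}
\zeta^a_b={}&\sum_iw_i\int_{t_{bL}}^{t_{(b+1)L}}\big[d_i(Y(t))-d_i(Y(\tilde t_b))\big]dt\\
&-\sum_{k\in\text{block }b}\sum_i\pi_{i,k}c_{i,k}\big[d_i(v^a_{i,k})-d_i(Y(\tilde t_b))\big].
\end{aligned}
$$

If $\|\Delta_b^a\|\le10\beta$, all the evaluation points lie in $\mathbb B(Y_b,11\beta)$. Their total weight is $\lesssim hL\lesssim\delta^2$, which gives the bound on $\zeta^a_b$.

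It remains to bound the coefficients of the pushes. Step 2 and the two evolution equations give $\|p_b\|+\|p_b^a\|\lesssim\delta$. Since $X$ has an interior point, its normal cone at any point is the sum of the normal cones of the $X_i$.

Every normal $u$ of $X_i$ at a point $x$ satisfies $\langle u,x\rangle\ge r$. For small $\delta$, the points visited by one trajectory in one block lie within $r/2$ of some $z'\in X$. The normals at these points form a compact set on which $\langle u,z'\rangle\ge r/2$, so the convex cone they generate is closed.

Each push $p$ is therefore a finite nonnegative combination of these normals. Taking the inner product with $z'$ bounds its total coefficient by $2R\|p\|/r\lesssim\delta$. A final enlargement of $\beta$ proves d). ∎
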